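# A Short Proof and a Correction of the Regret Bound for Sequence-Form Replicator Dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequence-form replicator dynamics describe selection in extensive-form games without passing to the normal form. Lanctot bounded their regret in discrete time in terms of a parameter $\eta^*\le\frac12$ supplied by an existence lemma. In this paper, we first prove this bound, for any number of players and with an explicit $\eta^*$, from one payoff identity and one telescoping sum. The same calculation gives the bound at the actual learning rate, plus an explicit drift term. We then show that this term cannot be removed. If $\eta^*$ is read as an actual learning rate, or as the number constructed in the original proof, the theorem is false, already for self-play in a $3\times2$ constant-sum game. In that game our $\eta^*$ has the largest possible order, and the average strategies do not converge to equilibrium.

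**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** Replicator dynamics; sequence form; regret; extensive-form games

## 1. INTRODUCTION

Under replicator dynamics [13], a strategy spreads when it earns more than the population average. In discrete time, each probability is multiplied by a relative payoff, so the process resembles the multiplicative algorithms of online learning. Chastain et al. [6] and Meir and Parkes [11] used this resemblance to obtain regret bounds for models in population genetics.

Gatti, Panozzo, and Restelli [9] carried the dynamics over to extensive-form games, as sequence-form replicator dynamics (SFRD). Lanctot [10, Theorem 5] then gave a regret bound for discrete-time SFRD. His argument uses four lemmas and two outside results: the analysis of Polynomial Weights [4, 5] and the counterfactual regret theorem [14]. We know of no other proof.

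The meaning of that bound depends on its parameter $\eta^*$, which comes from [10, Lemma 4]. The statement of the lemma asserts only that a suitable $\eta^*\le\frac12$ exists. Its proof proposes a particular value, lying between the smallest and largest learning rates of the run.

In this paper, we first give a short, self-contained proof of the bound with $\eta^*$ quantified as in the statement of that lemma, under the original hypothesis and with the original constants. We do not prove it for the particular value proposed in [10], because that version is false. We give a corrected inequality at the actual learning rate, and then a counterexample showing that a correction is needed. The proof of the bound, in Section 3.1, does not depend on the counterexample.

## 2. GAME THEORY BACKGROUND

This section fixes the notation and states the bound.

We consider a finite $n$-player extensive-form game with **perfect recall**, possibly with chance moves, and with payoffs in $[0,1]$. Fix a player $i$, with **information sets** $\mathcal I_i$ and action sets $A(I)$. Let $K=\max_{I\in\mathcal I_i}|A(I)|$, and assume $K\ge2$, since otherwise the player has no decisions. The **payoff range** is $\Delta_i=u_{\max}-u_{\min}$, the difference between the largest and smallest terminal payoffs of player $i$.

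A **choice** is a pair $(I,a)$ with $a\in A(I)$, or the empty choice $q_\emptyset$. By perfect recall, all histories in $I$ contain the same earlier choices of player $i$. Let $p(I)$ be the last of them, or $q_\emptyset$ if there is none. A **behavioral strategy** $\sigma$ gives a distribution $\sigma(I,\cdot)$ at each $I$. Its **realization plan** is defined by $x_i(q_\emptyset)=1$ and $x_i(I,a)=x_i(p(I))\,\sigma(I,a)$.

### 2.1 Sequence-Form Replicator Dynamics

At time $t$, player $i$ uses $\sigma^t$ and the opponents use $\sigma^t_{-i}$. As in [10, Section 3.2], $\sigma^1$ is uniform at every information set. The opponents' strategies may be arbitrary.

Let $g_q$ be the strategy that makes the choice $q$, and all choices of player $i$ preceding it, with probability one, and follows $\sigma^t$ elsewhere. Write $U^t(q)=u_i(g_q,\sigma^t_{-i})$. Discrete-time SFRD is the update

$$x_i^{t+1}(q)=x_i^t(q)\,\frac{U^t(q)}{U^t(q_\emptyset)}.$$

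Put $V^t(I)=U^t(p(I))$. Dividing the update for $(I,a)$ by the update for $p(I)$ gives

$$\sigma^{t+1}(I,a)=\sigma^t(I,a)\,\frac{U^t(I,a)}{V^t(I)},\qquad V^t(I)=\sum_{a\in A(I)}\sigma^t(I,a)\,U^t(I,a). \tag{1}$$

The second equality holds because the payoff is affine in the distribution at $I$.

### 2.2 Regret Minimization

The **regret** of player $i$ is

$$R_i^T=\max_s\sum_{t=1}^T\bigl(u_i(s,\sigma^t_{-i})-u_i(\sigma^t,\sigma^t_{-i})\bigr),$$

where it suffices to let $s$ range over pure strategies. The **average regret** is $\bar R_i^T=R_i^T/T$.

Let $M_I^t$ and $m_I^t$ be the maximum and minimum of $U^t(I,a)$ over $a\in A(I)$. The **learning rates** and **losses** of [10] are

$$\eta_I^t=\frac{M_I^t-m_I^t}{M_I^t},\qquad l_{I,a}^t=\frac{M_I^t-U^t(I,a)}{M_I^t-m_I^t}\in[0,1],$$

with loss zero when $M_I^t=m_I^t$. Thus

$$U^t(I,a)=M_I^t\,(1-\eta_I^t\,l_{I,a}^t). \tag{2}$$

Let $a_I$ be a best action in hindsight at $I$, that is, a maximizer of $\sum_{t\le T}U^t(I,a)$. Define

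$$Q_{\min}=\max_{I\in\mathcal I_i}\sum_{t=1}^T(l^t_{I,a_I})^2,\qquad L=\max_{I\in\mathcal I_i}\sum_{t=1}^T l^t_{I,a_I},$$

so that $Q_{\min}\le L\le T$. The hypothesis of [10, Theorem 5] is that the rates are defined and satisfy

$$\eta_I^t\le\tfrac12\qquad\text{for all } I\in\mathcal I_i,\ 1\le t\le T. \tag{3}$$

This keeps all quantities in (1) positive. The conclusion is

$$\bar R_i^T\le\frac{\Delta_i|\mathcal I_i|}{\eta^*T}\Bigl(\ln K+(\eta^*)^2Q_{\min}\Bigr). \tag{4}$$

## 3. THE REGRET OF SFRD

In this section, we prove the bound and then discuss its consequences.

### 3.1 A Direct Proof

We begin by splitting regret over information sets. The lemma is the decomposition behind counterfactual regret minimization [14, 8], written in terms of $U^t$.

**Lemma 1.** *For a pure strategy $s$, let $\mathcal I(s)$ consist of those $I\in\mathcal I_i$ for which $s$ makes all of player $i$'s choices preceding $I$. Then*

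$$u_i(s,\sigma^t_{-i})-u_i(\sigma^t,\sigma^t_{-i})=\sum_{I\in\mathcal I(s)}\bigl(U^t(I,s(I))-V^t(I)\bigr).$$

*Proof.* Replace $\sigma^t(I,\cdot)$ by $s(I)$ at one $I\in\mathcal I(s)$ at a time, ancestors first. The final strategy has the same payoff as $s$, because the remaining information sets are unreachable.

The replacement at $I$ affects only plays through $I$. On these plays, the player's earlier choices already have probability one, and the later choices still follow $\sigma^t$. The payoff therefore changes exactly as it does when $g_{p(I)}$ is replaced by $g_{(I,s(I))}$. □

Let $\eta=\max_{I,t}\eta_I^t$. If $\eta=0$, the regret is zero by Lemma 1 and (4) holds for every $\eta^*>0$, so assume $\eta>0$. Put $c_I=\max_{t\le T}M_I^t$, and define the **drift**

$$D=\sum_{I\in\mathcal I_i}D_I,\qquad D_I=\sum_{t=1}^T(c_I-M_I^t)\,\eta_I^t\,l^t_{I,a_I}\ \ge 0.$$

The main proof telescopes the logarithm of one action's probability. This is the standard device for Bayesian mixtures and for the Prod algorithm [5, 12].

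**Theorem 1.** *Under (3),*

$$R_i^T\le\frac{\Delta_i|\mathcal I_i|}{\eta}\bigl(\ln K+\eta^2Q_{\min}\bigr)+D\ \le\ \frac{\Delta_i|\mathcal I_i|}{\eta}\bigl(\ln K+2\eta^2L\bigr). \tag{5}$$

*In particular, (4) holds with*

$$\eta^*=\frac{\eta}{1+2\eta^2L/\ln K}\in(0,\tfrac12]. \tag{6}$$

*If $D=0$, it also holds with $\eta^*=\eta$.*

*Proof.* Fix $I$, and write $a=a_I$ and $c=c_I$. The function $\varphi(v)=c\ln v-v$ is increasing on $(0,c]$. At time $t$, abbreviate $U=U^t(I,a)$, $V=V^t(I)$, $M=M_I^t$ and $z=\eta_I^tl_{I,a}^t\le\frac12$. By (1) and (2), $V\le M\le c$ and $U=M(1-z)$. Hence

$$
\begin{aligned}
U-V-c\ln\frac{\sigma^{t+1}(I,a)}{\sigma^t(I,a)}
&=\varphi(V)-\varphi(U)\\
&\le\varphi(M)-\varphi(U)\\
&=-c\ln(1-z)-Mz\\
&\le cz^2+(c-M)z.
\end{aligned}
$$

The first line is (1), and the last uses $-\ln(1-z)\le z+z^2$ on $[0,\frac12]$.

Sum over $t$. The logarithms telescope to at most $\ln K$, since $\sigma^1(I,a)\ge1/K$. So

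$$\sum_{t=1}^T\bigl(U^t(I,a)-V^t(I)\bigr)\le c_I\bigl(\ln K+\eta^2Q_{\min}\bigr)+D_I. \tag{7}$$

By the choice of $a_I$, this holds for every $a\in A(I)$. The right side is nonnegative, so by Lemma 1 its sum over $\mathcal I_i$ bounds $R_i^T$.

Every rate satisfies $\eta_I^t=1-m_I^t/M_I^t\le1-u_{\min}/u_{\max}$. Therefore $c_I\le u_{\max}\le\Delta_i/\eta$, which gives the first inequality in (5). The second follows from $Q_{\min}\le L$ and $D_I\le\Delta_i\eta L$. With the value (6), the right side of (5) equals $\Delta_i|\mathcal I_i|(\ln K)/\eta^*$, and (4) follows. □

### 3.2 Consequences

Since $\bar R_i^T\le\Delta_i$, any sufficiently small $\eta^*$ satisfies (4) trivially. The content of Theorem 1 is therefore inequality (5) and the size of $\eta^*$. Three cases are worth noting.

- Suppose that at each $I$ the rate $\eta_I^t$ and the range $M_I^t-m_I^t$ are constant in time. This is the case to which the fixed-rate analysis of Polynomial Weights applies directly. Then $D=0$, and (4) holds with $\eta^*=\eta$.
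- If every information set has two actions, as in Kuhn poker, all losses are $0$ or $1$. Then $L=Q_{\min}$, and (4) holds with $\eta^*=\eta$ after doubling its second term.
- If $\eta^2L\le\ln K$, the value (6) is at least $\eta/3$.

None of these bounds forces the average regret to vanish. For that, one can make the rates small by shifting the payoffs.

**Corollary 1.** *Let $T\ge4$ and $\theta=1/\sqrt T$. If player $i$ runs SFRD on the payoffs $1-\theta+\theta u_i$, then, measured in the original payoffs,*

$$\bar R_i^T\le|\mathcal I_i|(\ln K+2)/\sqrt T.$$

*If both players of a two-player constant-sum game do so, their average realization plans form an $\epsilon$-Nash equilibrium with $\epsilon=\bar R_1^T+\bar R_2^T$.*

*Proof.* The new payoffs lie in $[1-\theta,1]$, so $\eta\le\theta\le\frac12$, $c_I\le1$ and $c_I-M_I^t\le\theta$. The right side of (7) is then at most $\ln K+2\theta^2T=\ln K+2$. Sum over $I$ and divide by $\theta T$.

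For the last claim, add the two average regrets. The realized payoffs sum to a constant, so the result is the sum of the two players' best-response gains at the average profile. □

## 4. A COUNTEREXAMPLE

In this section, we show that (4) can fail when $\eta^*$ is an actual learning rate.

The value proposed in the proof of [10, Lemma 4] solves

$$\prod_t(1-\eta^tF^t)=\prod_t(1-\eta^*F^t),$$

where $F^t$ is the learner's expected loss. When the $F^t$ are positive, monotonicity places this value between $\min_t\eta^t$ and $\max_t\eta^t$. It reproduces the total weight of the actions. However, the fixed-rate analysis also uses the weight of the best action, which is a different product.

### 4.1 The Game

Each of two players has one information set. Player 1 picks a row and player 2 picks a column, with payoffs

$$u_1=\frac1{2000}\begin{pmatrix}99&140\\100&90\\50&90\end{pmatrix},\qquad u_2=1-u_1.$$

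Both run SFRD from the uniform strategy. Let $(r_1,r_2,r_3)$ be the row probabilities and $y$ the probability of column 2. In units of $1/2000$, the rows earn

$$U_1=99+41y,\qquad U_2=100-10y,\qquad U_3=50+40y.$$

Row 3 is always worst. Also $2U_3\ge\max(U_1,U_2)$ and $U_1-U_3\ge49$, so all rates of player 1 lie in $[0.35,\,0.5]$. Thus (3) holds for player 1. It holds for player 2 because $u_2\ge0.93$.

The loss of row 1 is $(1-51y)/(50(1-y))$ when $y<1/51$, and zero otherwise. It never exceeds $1/50$. Row 3 is strictly dominated, and the unique equilibrium has $y=1/51$.

### 4.2 Long-Run Behavior

Define

$$\alpha=\ln\tfrac{100}{99},\quad\beta=\ln\tfrac{14}{9},\quad\gamma=\ln\tfrac{1910}{1900},\quad\delta=\ln\tfrac{1901}{1860},\qquad \bar y=\frac{\alpha}{\alpha+\beta},\quad\bar r=\frac{\delta}{\gamma+\delta}.$$

Since $\alpha>0.01$, $\beta<0.442$ and $\delta>\gamma$, we have $\bar y>0.022$ and $\bar r>\frac12$.

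The next proof adapts the approach of Bailey and Piliouras [1, 2, 3], in which a convex energy grows along discrete orbits and drives play to the boundary. See also Cheung [7].

**Lemma 2.** *Draw row 2 with probability $\bar r$ and row 1 otherwise. Independently, draw column 2 with probability $\bar y$ and column 1 otherwise. The time average of any continuous function of the SFRD profile converges to its expectation at this random pure profile.*

*Proof.* Put $X=\ln(r_1/r_2)$ and $Y=\ln(y/(1-y))$. The orbit starts at $(0,0)$ and obeys

$$X^{t+1}=X^t+f(Y^t),\qquad Y^{t+1}=Y^t-h(X^t)+\xi^t,$$

where

$$f(Y)=\ln\frac{99+140e^Y}{100+90e^Y},\qquad h(X)=\ln\frac{1900+1901e^X}{1910+1860e^X},$$

and $\xi^t$ is the effect of row 3. The function $f$ increases strictly from $-\alpha$ to $\beta$, and $h$ increases strictly from $-\gamma$ to $\delta$. Their derivatives tend to zero at $\pm\infty$.

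Conditioning on rows 1 and 2 changes each column's payoff to player 2 by at most $50r_3$ units, and these payoffs are at least $1860$ units. So $|\xi^t|\le100r_3^t/1860$. Since $U_3/U_1\le9/14$, we have $r_3^t\le r_3^t/r_1^t\le(9/14)^{t-1}$. Hence $\sum_t|\xi^t|<0.16$, and each coordinate moves by less than $1$ per step.

*The orbit tends to infinity.* Let $X_*$ and $Y_*=-\ln50$ be the zeros of $h$ and $f$, and set

$$E(X,Y)=\int_{X_*}^Xh+\int_{Y_*}^Yf.$$

This function is nonnegative and strictly convex, and grows at least linearly at infinity. Write $E^t=E(X^t,Y^t)$. As $f(-1)>0.1$, we have $E^1>0.1$. The vector $(f,-h)$ is orthogonal to $\nabla E=(h,f)$, so convexity gives

$$E^{t+1}\ge E^t+f(Y^t)\,\xi^t\ge E^t-|\xi^t|/2.$$

Thus $E^t$ has a limit in $[0.02,\infty]$.

If the limit were finite, the orbit would have an accumulation point $(X,Y)\ne(X_*,Y_*)$ with $E(X+f(Y),Y-h(X))=E(X,Y)$. This is impossible, since a nonzero step orthogonal to the gradient increases a strictly convex function. Hence $|X^t|+|Y^t|\to\infty$.

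*Both coordinates are usually large.* Fix $B>\max(|X_*|,|Y_*|)$, and choose $\kappa>0$ with $|f|,|h|\ge\kappa$ outside $[-B,B]$. Fix also a positive integer $W$. If $t$ is large and $|X^t|\le B$, then $|Y^t|>B+W$. For the next $W$ steps, $X$ therefore moves in one direction by at least $\kappa$ per step, and it visits $[-B,B]$ at most $1+2B/\kappa$ times. Since $W$ is arbitrary, the times with $|X^t|\le B$ have density zero. The same argument applies to $Y$ with $\kappa/2$ in place of $\kappa$, because $\xi^t\to0$.

*The orbit grows sublinearly.* By Taylor's theorem, $E^{t+1}-E^t-f(Y^t)\xi^t$ is at most

$$\max_{|v-X^t|\le1}h'(v)+\max_{|v-Y^t|\le1}f'(v).$$

This quantity is bounded, and its time average tends to zero by the previous paragraph. So $E^T=o(T)$, and therefore $X^T,Y^T=o(T)$.

*The frequencies are determined.* Associate $X>0$ with row 1 and $X\le0$ with row 2. Associate $Y\le0$ with column 1 and $Y>0$ with column 2. For any tolerance, the profile is within that tolerance of its associated pure profile, except at times of density zero.

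Let $(\mu_{jk})$ be a limit point of the frequencies of these four pure profiles. Sum the increments of $\max(X,0)$, of $\min(X,0)$ and of $Y$, and divide by $T$. Sublinear growth gives

$$\beta\mu_{12}=\alpha\mu_{11},\qquad\beta\mu_{22}=\alpha\mu_{21},\qquad\delta(\mu_{11}+\mu_{12})=\gamma(\mu_{21}+\mu_{22}).$$

The only probability vector solving these equations is the product distribution in the statement. □

### 4.3 Failure of the Bound

**Theorem 2.** *In the game of Section 4.1, for all sufficiently large $T$, inequality (4) fails for player 1 for every $\eta^*\in[2400/T,\frac12]$. In particular, it fails for every value between the smallest and largest learning rates of player 1. Moreover, the average strategies converge to a profile that is not an equilibrium.*

*Proof.* We measure payoffs in units of $1/2000$. By Lemma 2, the average of $U_1-U_2$ tends to $51\bar y-1>0.122$. So row 1 is eventually the best action in hindsight, and $Q_{\min}\le T/2500$. The average regret tends to $\bar r(51\bar y-1)>0.061$.

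Since $\Delta_1=90$ and $K=3$, inequality (4) with $\eta^*\le\frac12$ would give, for large $T$,

$$0.06\,T\le\frac{90\ln3}{\eta^*}+\frac{90\,\eta^*T}{2500}\le\frac{99}{\eta^*}+0.018\,T.$$

This forces $\eta^*<2400/T$. Finally, the average strategies converge by Lemma 2, and the average of $y$ tends to $\bar y>1/51$. □

The conclusion is the same if the best action is taken to be the one with least cumulative loss. The average loss of row 1 is at most $1/50$, that of row 2 tends to $\bar y>1/50$, and that of row 3 is $1$.

In this game the value (6) is at least $1/(T+3)$. It is therefore within a constant factor of the largest $\eta^*\le\frac12$ for which (4) holds.

## 5. CONCLUSION AND FUTURE WORK

In this paper, we derived the SFRD regret bound from a payoff identity and a telescoping logarithm. The bound holds with the explicit parameter (6), and it holds at the largest actual learning rate once the drift is added. Without the drift it can fail at every actual rate, and condition (3) alone does not give the convergence to equilibrium asserted in [10]. A payoff shift depending on the horizon restores an $O(1/\sqrt T)$ guarantee.

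It remains to characterize the constant-sum games in which the average strategies of SFRD converge to equilibrium when the payoffs are held fixed.
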